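# Limits of sign recovery in principal components analysis for mixtures with varying concentrations

Claude

*Autonomous unpublished manuscript*

**Abstract** A principal component (PC) direction becomes a parameter only after a rule for its sign is fixed. We study how well such signs can be recovered uniformly over mixtures with varying concentrations which have bounded fourth moments and separated eigenvalues. Let $R$ directions in $\mathbb R^d$ be reported, the same number for each analyzed subpopulation. One integer $K_*$ governs the problem as the sample size grows. It is the least number of sign patterns that a uniformly consistent confidence set must allow, whatever sign rule is chosen. Its reciprocal is the best worst-case probability that two independent samples yield the same signed PCs. We show that $K_*=2^R$ for $R\le\log_2d$, and that $Rd/192\le K_*\le R(d-1)+1$ for $R\ge2\log_2d$. An explicit rule achieves the upper bound, while every rule which signs the directions one at a time needs exponentially many patterns. The lower bound comes from a new coincidence theorem for flag manifolds.

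**Keywords** Mixture with varying concentrations, principal components, sign ambiguity, confidence set, minimax lower bound, flag manifold

**2010 MSC** 62H25, 62C20, 55M20

## 1 Introduction

In a mixture with varying concentrations (MVC) the component distributions are unknown, and the mixing probabilities are known but change between observations. Sugakova and Maiboroda [12] proved that the estimated PC directions in this model are jointly asymptotically normal, over all directions and several components. Their theorem concerns signed vectors. The largest coordinate of each true direction is made positive, and a modified rule with a tolerance $\varepsilon_n$ is applied to the estimate. At every fixed model satisfying their assumptions, all the signs are then correct with probability tending to one.

In this paper we ask how much of this property can be made uniform in the model, when both the sign rule and the estimator may be changed. A sign rule cannot be continuous, so some loss is inevitable. We measure it by the number of sign patterns which the data cannot tell apart.

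For $R$ directions in $\mathbb R^d$, the rule of [12] leaves at least $2^{R/3}$ such patterns in the worst case. We construct a rule which leaves at most $R(d-1)+1$. The main result, Theorem 5, shows that for $R\ge2\log_2d$ no rule leaves fewer than $Rd/192$. So the complete PC decomposition of $M$ subpopulations has an unavoidable ambiguity of order $Md^2$, however large the sample is. For $R\le\log_2d$ no procedure is better in the worst case than guessing the signs. In the remaining range our bounds differ by a factor $O(\log d)$.

Practical sign rules are proposed in [3, 5]. Dym, Lawrence and Siegel [7] study the discontinuity of canonical representatives for permutation and rotation groups. Our rule follows their idea of using finitely many generic reference directions. Connections between list size, reproducibility and topology are known in learning theory [4, 6], and the reductions in Section 4 are of the same kind.

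The closest earlier result known to us is the coincidence theorem of Karasev and Volovikov ([8], Theorem 1.8). It provides an orbit on which a continuous function has at least as many maximum points as the fixed point free genus of the space. In our problem this genus is at most $d$. We obtain order $Rd$ maximum points, which is the best possible order. We use the covering by order statistics from [8], and the Euler class computation from the theory of mass partitions [1, 9]. The latter alone settles the case of small $R$, and we claim no novelty for that argument. The new steps are the use of all blocks of order statistics in Lemma 3, the classes constructed in Lemma 4, and their multiplication in Lemma 5.

Section 2 introduces sign rules and their multiplicity, and Section 3 recalls the MVC model. In Section 4 the multiplicity is shown to determine two minimax problems exactly. The improved rule is given in Section 5 and the lower bound in Section 6. Section 7 examines the estimator of [12], and Section 8 lists open questions. An algebraic lemma is proved in the Appendix.

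## 2 Sign rules for principal components

Fix $d\ge2$, $1\le r\le d$ and $J\ge1$. We consider the first $r$ PCs of $J$ covariance matrices, and put
$$I=\{(k,l):1\le k\le J,\ 1\le l\le r\},\qquad R=|I|=Jr.$$

Let $\mathrm{Fl}_d$ be the flag manifold, i.e. the compact manifold of ordered $d$-tuples of orthogonal lines in $\mathbb R^d$. The eigenlines of $J$ matrices with simple eigenvalues, listed by decreasing eigenvalue, form a point $b=(\ell_{k,l})$ of $B=(\mathrm{Fl}_d)^J$. We use the metric
$$\varrho(b,b')=\max_{k\le J,\ l\le d}\ \min_\pm|\mathbf v_{k,l}\pm\mathbf v'_{k,l}|,$$
where $\mathbf v_{k,l}\in\ell_{k,l}$ and $\mathbf v'_{k,l}\in\ell'_{k,l}$ are unit vectors.

A *frame* over $b$ is a collection $V=(\mathbf v_\iota)_{\iota\in I}$ of unit vectors $\mathbf v_\iota\in\ell_\iota$. The set $S(b)$ of frames over $b$ has $2^R$ elements. In the norm $\|V\|=\max_\iota|\mathbf v_\iota|$, any two of them are at distance 2. The space $S=\{(b,V):V\in S(b)\}$, with the maximum of the two metrics, is a compact covering space of $B$. The group $G=\{\pm1\}^I$ acts freely and transitively on its fibers.

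A *sign rule* is a Borel map $s$ with $s(b)\in S(b)$. Let $S_s(b)$ be the set of all limits of $s(b_i)$ along sequences $b_i\to b$. The *multiplicity* of $s$ and its least value are
$$K(s)=\max_{b\in B}|S_s(b)|,\qquad K_*=K_*(d,r,J)=\min_sK(s).$$

**Lemma 1.**

(i) For each rule $s$ there is $\eta\in(0,1/2]$ such that, for all $b$, the set
$$S_s^\eta(b)=\{V\in S(b):\operatorname{dist}((b,V),\operatorname{graph}s)\le\eta\}$$
has at most $K(s)$ elements.

(ii) For each continuous $\varphi:S\to\mathbb R$ there is $b$ such that $\varphi(b,\cdot)$ has at least $K_*$ maximum points on $S(b)$. There is a positive continuous $\varphi$ with at most $K_*$ maximum points on every fiber.

**Proof.** If (i) fails, there are points $b_i$, each with $K(s)+1$ frames within $1/i$ of the graph. Along a subsequence the $b_i$ and all these frames converge. The limit frames are at mutual distance 2 and belong to one set $S_s(b)$, a contradiction.

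Given $\varphi$, let $s(b)$ be the lexicographically first maximum point on $S(b)$. Passing to the limit in $\varphi(b_i,s(b_i))\ge\varphi(b_i,gs(b_i))$, $g\in G$, we see that $S_s(b)$ consists of maximum points. This gives the first claim of (ii).

For the second claim, take a rule with $K(s)=K_*$ and put $\varphi=\exp(-\operatorname{dist}(\cdot,\operatorname{graph}s))$. Its maximum points on $S(b)$ are exactly the elements of $S_s(b)$. □

Call a rule *separate* if, for each $\iota$, the vector chosen on $\ell_\iota$ depends on the line $\ell_\iota$ only. The largest coordinate rule of [12] is separate.

**Theorem 1.** Let $h=\min(r,\lfloor d/2\rfloor)$. Every separate rule satisfies $K(s)\ge2^{Jh}\ge2^{R/3}$. In particular, $K(s)=2^R$ if $2r\le d$.

**Proof.** Fix $h$ mutually orthogonal planes. For $k\le J$ and $l\le h$, let $\ell_{k,l}$ vary in the $l$-th plane, and let $\ell_{k,h+l}$ be its orthogonal complement in that plane. Keep the other lines fixed.

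A half turn returns a line to itself and reverses its unit vectors. So the choice of a vector on $\ell_{k,l}$ is discontinuous at some line of the plane, and both unit vectors of that line are limits of chosen vectors. The $Jh$ lines vary independently, so all $2^{Jh}$ combinations occur as limits at one point $b$. The remaining vectors of the frame converge along subsequences. Finally, $h\ge r/3$. □

## 3 Mixtures with varying concentrations

We observe independent vectors $\mathbf X_1,\dots,\mathbf X_n\in\mathbb R^d$ with
$$\mathsf P\{\mathbf X_j\in A\}=\sum_{m=1}^Mp_j^mF_m(A).$$
The $n\times M$ matrix $\mathbf p=(p_j^m)$ is known. Denote the mean and the covariance matrix of $F_k$ by $\boldsymbol\mu_k$ and $\mathbf C_k$. The components of interest are $F_1,\dots,F_J$, where $J\le M$.

Fix $L,\delta>0$. Let $\mathcal F$ be the class of all $F=(F_1,\dots,F_M)$ such that $\int|\mathbf x|^4F_m(d\mathbf x)\le L$ for all $m$, and consecutive eigenvalues of $\mathbf C_k$ differ by at least $\delta$ for all $k\le J$. The eigenlines of $\mathbf C_1,\dots,\mathbf C_J$ form a point $b_F\in B$.

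We make two assumptions throughout.

(A) For $\boldsymbol\Gamma_n=\mathbf p^T\mathbf p$, the matrices $\boldsymbol\Gamma_n/n$ converge to a nonsingular limit.

(B) There is $\boldsymbol\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$, with $\lambda_1>\dots>\lambda_d>0$, such that the model $F_1=\dots=F_M=N(0,\boldsymbol\Lambda)$ belongs to $\mathcal F$.

Assumption (B) only requires $L$ to be large enough. The impossibility results do not use (A). All limits are taken as $n\to\infty$ with $d,r,J,M,L,\delta$ fixed.

For $n$ such that $\boldsymbol\Gamma_n$ is nonsingular, we use the weights $(w_j^k)=\mathbf p\boldsymbol\Gamma_n^{-1}$ and the estimators of [12]:
$$\hat{\boldsymbol\mu}_k=\sum_{j=1}^nw_j^k\mathbf X_j,\qquad\hat{\mathbf C}_k=\sum_{j=1}^nw_j^k\mathbf X_j\mathbf X_j^T-\hat{\boldsymbol\mu}_k\hat{\boldsymbol\mu}_k^T.$$
Let $\hat b\in B$ consist of the ordered eigenlines of $\hat{\mathbf C}_1,\dots,\hat{\mathbf C}_J$, chosen measurably in case of ties. Put $\gamma_k=(\boldsymbol\Gamma_n^{-1})_{kk}=\sum_j(w_j^k)^2$.

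**Lemma 2.** For all $F\in\mathcal F$,
$$\mathsf E_F\,\varrho(\hat b,b_F)\le\rho_n:=\frac{12\sqrt L}{\delta}\sum_{k=1}^J\sqrt{\gamma_k}=O(n^{-1/2}).$$

**Proof.** Since $\sum_jw_j^kp_j^m=\mathbb 1\{k=m\}$, the weighted first and second moments are unbiased. Their mean squared errors, in the Euclidean and Frobenius norms, are at most $\sqrt L\gamma_k$ and $L\gamma_k$. Also $|\boldsymbol\mu_k|\le L^{1/4}$. Hence
$$\mathsf E\|\hat{\mathbf C}_k-\mathbf C_k\|_{\rm op}\le3\sqrt{L\gamma_k}+\sqrt L\gamma_k.$$

By the Davis–Kahan inequality in the form of [13], the corresponding unit eigenvectors of these matrices differ, up to sign, by at most $2^{3/2}\|\hat{\mathbf C}_k-\mathbf C_k\|_{\rm op}/\delta$. So the $k$-th component contributes at most $12\sqrt{L\gamma_k}/\delta$ if $\gamma_k\le1$. If $\gamma_k>1$, the same bound is trivial, because $\delta\le\sqrt L$. □

The lower bounds use the following submodel of $\mathcal F$. For $b\in B$ and $k\le J$, let $F_k$ be the centered normal distribution with eigenvalues $\lambda_l$ and eigenlines $\ell_{k,l}$. Keep the other components fixed, and denote the distribution of the sample by $\mathsf P_b$. For each $n$, the map $b\mapsto\mathsf P_b$ is continuous in total variation.

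## 4 Estimation of signed directions

A *list estimator* is a finite set $\mathcal L\subset(\mathbb R^d)^I$ computed from the data, possibly with randomization. Balls centered at its elements form a confidence set for the signed PCs. Its worst-case coverage for a rule $s$ is
$$\pi_n(\mathcal L;s)=\inf_{F\in\mathcal F}\mathsf P_F\{\operatorname{dist}(s(b_F),\mathcal L)\le1/2\}.$$
Point estimators are lists of size one.

**Theorem 2.** Let $s$ be any sign rule.

(i) There is $b_0\in B$ such that, for every $n$ and every list estimator,
$$\mathsf E_{b_0}|\mathcal L|\ge K(s)\,\pi_n(\mathcal L;s).$$

(ii) For every integer $N\ge1$,
$$\lim_{n\to\infty}\ \sup_{|\mathcal L|\le N}\pi_n(\mathcal L;s)=\min\{1,N/K(s)\}.$$

**Proof.** Choose $b_0$ with $|S_s(b_0)|=K(s)$. For $V\in S_s(b_0)$ take $b_i\to b_0$ with $s(b_i)\to V$. For large $i$, the event $\operatorname{dist}(s(b_i),\mathcal L)\le1/2$ implies $\operatorname{dist}(V,\mathcal L)<1$. By continuity in total variation,
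$$\mathsf P_{b_0}\{\operatorname{dist}(V,\mathcal L)<1\}\ge\pi_n(\mathcal L;s).$$
The open unit balls around different frames over $b_0$ are disjoint. Summing over $V$ gives (i), and with it the upper bound in (ii).

Now take $\eta$ from Lemma 1 and put $\mathcal L=S_s^\eta(\hat b)$, so that $|\mathcal L|\le K(s)$. If $\varrho(\hat b,b_F)\le\eta$, the frame over $\hat b$ closest to $s(b_F)$ is within $\varrho(\hat b,b_F)$ of it, and so belongs to $\mathcal L$. By Lemma 2 this happens with probability at least $1-\rho_n/\eta$. If $|\mathcal L|>N$, keep $N$ elements chosen uniformly at random. The coverage is then at least $(1-\rho_n/\eta)\min\{1,N/K(s)\}$. □

Part (i) holds for each $n$ and uses only the submodel $\mathsf P_b$. So a rule which also depends on $n$, on the eigenvalues, or on other features of $F$ obeys the same bound with $K_*$ in place of $K(s)$, at a point $b_0$ which may depend on $n$.

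The number $K_*$ also appears when no true signs are specified. Let $\hat V$ and $\hat V'$ be the results of applying one point estimator to two independent samples, with independent randomization if any. Define its *reproducibility* by
$$\theta_n(\hat V)=\inf_{F\in\mathcal F}\mathsf P_F\{\|\hat V-V\|\le1/2\text{ and }\|\hat V'-V\|\le1/2\text{ for some }V\in S(b_F)\}.$$

**Theorem 3.** For every $n$ and every estimator, $\theta_n(\hat V)\le1/K_*$. For every rule $s$, $\liminf_n\theta_n(s(\hat b))\ge1/K(s)$. Consequently,
$$\lim_{n\to\infty}\sup_{\hat V}\theta_n(\hat V)=1/K_*.$$

**Proof.** Put $\chi(x)=\min\{1,(2-2x)_+\}$ and $\varphi(b,V)=\mathsf E_b\,\chi(\|\hat V-V\|)$. This function is continuous, and its sum over each fiber is at most 1. By Lemma 1(ii), there is $b$ with $\max_V\varphi(b,V)\le1/K_*$. At this $b$ the probability in the definition of $\theta_n$ is at most $\sum_V\varphi(b,V)^2\le1/K_*$.

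If $\varrho(\hat b,b_F)\le\eta$, then $s(\hat b)$ is within $\eta$ of an element of the nonrandom set $S_s^\eta(b_F)$. This set has at most $K(s)$ elements. The Cauchy–Schwarz inequality gives $\theta_n(s(\hat b))\ge(1-\rho_n/\eta)_+^2/K(s)$. □

## 5 Confidence sets with few sign patterns

The exponential loss in Theorem 1 is avoided by orienting all directions along one reference vector. Fix unit vectors $\mathbf u_1,\dots,\mathbf u_T\in\mathbb R^d$ and put
$$\tau=\min_{b\in B}\ \max_{t\le T}\ \min_{\iota\in I}|\mathbf u_t^T\mathbf v_\iota|.$$
Suppose that $\tau>0$. Let $t(b)$ be the first index which maximizes $\min_\iota|\mathbf u_t^T\mathbf v_\iota|$. Define $s^\circ(b)$ by the conditions $\mathbf u_{t(b)}^T\mathbf v_\iota>0$ for all $\iota\in I$. For $R=1$ and the coordinate vectors $\mathbf u_t$, this is the rule of [12].

For each $t$, let $\hat V_t$ be a frame over $\hat b$ whose vectors have nonnegative inner products with $\mathbf u_t$.

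**Theorem 4.**

(i) If $\tau>0$, then $K(s^\circ)\le T$, and for $0<\varepsilon\le\tau$,
$$\inf_{F\in\mathcal F}\mathsf P_F\Big\{\min_{t\le T}\|\hat V_t-s^\circ(b_F)\|<\varepsilon\Big\}\ge1-\rho_n/\varepsilon.$$

(ii) If $T=R(d-1)+1$ and any $d$ of the $\mathbf u_t$ are linearly independent, then $\tau>0$. Hence $K_*\le R(d-1)+1$.

(iii) If $T=2Rd$ and the $\mathbf u_t$ are independent and uniform on the sphere, then $\tau\ge(200R^2d)^{-1}$ with probability at least $1-2^{-d}$.

**Proof.** (i) Let $b_i\to b$ and $s^\circ(b_i)\to V$. Along a subsequence $t(b_i)=t$ is constant. Then $\mathbf u_t^T\mathbf v_\iota\ge\tau$ for all $\iota$, so $t$ determines $V$. Thus $K(s^\circ)\le T$.

If $\varrho(\hat b,b_F)<\varepsilon\le\tau$, the frame over $\hat b$ closest to $s^\circ(b_F)$ has positive inner products with $\mathbf u_{t(b_F)}$. So it equals $\hat V_{t(b_F)}$. It remains to apply Lemma 2 and Markov's inequality.

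(ii) Each $\mathbf v_\iota$ is orthogonal to at most $d-1$ reference vectors. So for each $b$ some $\mathbf u_t$ is orthogonal to none of the $\mathbf v_\iota$. By compactness, $\tau>0$.

(iii) Put $\tau_0=(200R^2d)^{-1}$ and take a $\tau_0$-net of the sphere with at most $(3/\tau_0)^d$ points. If a unit vector $\mathbf v$ satisfies $|\mathbf u_t^T\mathbf v|\le\tau_0$ for $2d$ indices, then a point of the net satisfies these inequalities with $2\tau_0$. For a fixed unit vector, $\mathsf P\{|\mathbf u_t^T\mathbf v|\le x\}\le x\sqrt d$. So the probability that such a vector exists is at most
$$(3/\tau_0)^d\binom{2Rd}{2d}(2\tau_0\sqrt d)^{2d}\le(12e^2R^2d\,\tau_0)^d<2^{-d}.$$
Otherwise, the $R$ vectors of any frame exclude at most $R(2d-1)<T$ indices. □

Thus the $T$ balls of radius $\rho_n/\alpha$ around the $\hat V_t$ form a confidence set of level $1-\alpha$, uniformly on $\mathcal F$, once $\rho_n\le\alpha\tau$. For the reference vectors in (iii), the required accuracy is polynomial in $R$ and $d$.

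## 6 Lower bound for the multiplicity

All cohomology below has coefficients in $\mathbb F_2$. Let $x_{k,l}\in H^1(B)$ be the first Stiefel–Whitney class of the line bundle $\ell_{k,l}$. Order these variables by increasing $k$, and then by increasing $l$. Order monomials lexicographically, comparing the exponents of the largest variable first. We need three standard facts.

**(F1)** A polynomial whose leading monomial is $\prod x_{k,l}^{e_{k,l}}$, with all $e_{k,l}\le d-l$, is nonzero in $H^*(B)$. Also, $x_{k,l}^d=0$.

Indeed, $H^*(\mathrm{Fl}_d)$ is the quotient of $\mathbb F_2[x_1,\dots,x_d]$ by the ideal generated by the elementary symmetric polynomials [2]. This ideal has a Gröbner basis with leading monomials $x_l^{d-l+1}$ ([11], Section 1.2). The Künneth formula extends this to $B$. The last claim follows by putting $z=x_l$ in the identity $\prod_i(z+x_i)=z^d$.

**(F2)** If a direct sum of line bundles has a nowhere zero section, then the product of their first Stiefel–Whitney classes is zero [10].

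**(F3)** Suppose that finitely many open sets cover a space, and for each of them a cohomology class is given which restricts to zero on it. Then the product of these classes is zero. This follows by lifting the classes to relative cohomology.

For $t,c\ge1$, let $P_{t,c}$ be the following polynomial in $t-1+c$ variables. It is the sum of all distinct monomials whose exponents are a rearrangement of
$$1,2,4,\dots,2^{t-2},\ \underbrace{2^{t-1},\dots,2^{t-1}}_{c\text{ times}}.$$
For $t=1$ only the last $c$ entries are present. The polynomial $P_{t,1}$ is the Moore determinant $\det(y_i^{2^{j-1}})$. It is divisible by every nonzero linear form over $\mathbb F_2$ and has degree $2^t-1$, so
$$P_{t,1}(y_1,\dots,y_t)=\prod_{\emptyset\ne E\subseteq\{1,\dots,t\}}\ \sum_{i\in E}y_i.\tag{1}$$

Fix a positive continuous $\varphi$ with at most $K_*$ maximum points on every fiber, as in Lemma 1(ii). Let $\varphi_1(b)\ge\dots\ge\varphi_{2^R}(b)$ be its ordered values on $S(b)$, and put $\varphi_j=0$ for $j>2^R$. These functions are continuous. The open sets
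$$U_j=\{b:\varphi_j(b)>\varphi_{j+1}(b)\}$$
with $1\le j\le K_*$ cover $B$.

We will find classes which vanish on these sets but have a nonzero product. The first lemma treats all indices between two consecutive multiples of $2^t$ at once.

**Lemma 3.** Let $1\le t\le R$, $Q=2^t$, $i\ge0$, and
$$A_{i,t}=\bigcup_{iQ<j<(i+1)Q}U_j=\{\varphi_{iQ+1}>\varphi_{(i+1)Q}\}.$$
For any distinct $\iota_1,\dots,\iota_t\in I$, the class $P_{t,1}(x_{\iota_1},\dots,x_{\iota_t})$ restricts to zero on $A_{i,t}$.

**Proof.** Over $A_{i,t}$ define the continuous function
$$\psi(b,V)=\min\left\{1,\ \frac{(\varphi(b,V)-\varphi_{(i+1)Q}(b))_+}{\varphi_{iQ+1}(b)-\varphi_{(i+1)Q}(b)}\right\}.$$
On each fiber it equals 1 at no fewer than $iQ+1$ points, and it is positive at no more than $(i+1)Q-1$ points. So its value is noninteger at no more than $Q-2$ points, and its sum lies strictly between $iQ$ and $(i+1)Q$.

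Split the fiber into $Q$ groups according to the vectors $\mathbf v_{\iota_1},\dots,\mathbf v_{\iota_t}$, and sum $\psi$ over each group. Some group contains no noninteger value, so its sum is an integer. But the average of the $Q$ sums lies strictly between $i$ and $i+1$. Hence the sums are not all equal.

For each nonempty $E\subseteq\{\iota_1,\dots,\iota_t\}$, the formula
$$\sigma_E(b)=\sum_{V\in S(b)}\psi(b,V)\bigotimes_{\iota\in E}\mathbf v_\iota$$
defines a continuous section of $\bigotimes_{\iota\in E}\ell_\iota$. Relative to any fixed frame over $b$, the values $\sigma_E(b)$ are the nontrivial Fourier coefficients of the group sums on $\{\pm1\}^t$. So they do not all vanish. The lemma follows from (F2) and (1). □

The omitted indices, the multiples of $Q$, need different classes. Formula (1) with a larger $t$ does not help, because that class is zero on all of $B$ once $2^{t-1}\ge d$. We use this nilpotency instead.

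Let $D=2^a$ be the largest power of two not exceeding $d$. Embed $B'=(\mathrm{Fl}_D)^J$ in $B$ by appending the last $d-D$ coordinate axes to each flag. On $B'$, fact (F1) holds with $D$ in place of $d$, and $x_{k,l}=0$ for $l>D$. Since squaring is additive, every linear combination $y$ of the $x_\iota$ satisfies
$$y^D=0\quad\text{in }H^*(B').\tag{2}$$
Let $\nu(i)$ be the exponent of the largest power of two dividing $i$.

**Lemma 4.** Let $i\ge1$ and $c=\nu(i)+2$. The polynomial $P_{a,c}$, evaluated at any $a-1+c$ of the classes $x_\iota$, $\iota\in I$, restricts to zero on $U_{iD}\cap B'$.

**Proof.** Put $j=iD$ and let $W$ be a connected component of $U_j\cap B'$. It is open in $B'$ and path connected. The cohomology of $U_j\cap B'$ is the product of the cohomologies of its components, so it suffices to consider $W$.

The monodromy of $S$ over $W$ is a homomorphism $\pi_1(W)\to G$. Its coordinates are the classes $x_\iota|_W\in H^1(W)=\operatorname{Hom}(\pi_1(W),\mathbb F_2)$. Let $H\subseteq G$ be its image.

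Over $W$, the $j$ points with the largest values of $\varphi$ in each fiber form the set
$$\{\varphi(b,V)\ge\varphi_j(b)\}=\{\varphi(b,V)>\varphi_{j+1}(b)\}.$$
This set is open and closed, so lifted paths which start in it stay in it. Thus $H$ preserves a $j$-element subset of a fiber. The action is free, so $|H|$ divides $j$, and $\dim_{\mathbb F_2}H\le\nu(j)$. Each $x_\iota|_W$ factors through $H$. Therefore the span $Y$ of these classes satisfies
$$\dim Y\le\nu(j)=a+\nu(i)<a-1+c.\tag{3}$$

All exponents in $P_{a,c}$ are powers of two, so $P_{a,c}$ defines an $\mathbb F_2$-multilinear map $Y^{a-1+c}\to H^*(W)$. Suppose that two of its arguments equal $y$. Exchanging their exponents pairs off the monomials in which these exponents differ, and the paired terms cancel. In every other monomial both exponents equal $D/2$, so the monomial vanishes by (2).

Hence the map is alternating. By (3) it has more than $\dim Y$ arguments, and so it is zero. □

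**Theorem 5.** Let $q=J\min(r,\lceil D/3\rceil)$.

(i) If $1\le t\le R$ and $2^{t-1}+t\le d$, then $K_*\ge2^t$. In particular, $K_*=2^R$ whenever $2^{R-1}+R\le d$, which includes all $R\le\log_2d$.

(ii) If $q\ge a$, then
$$K_*\ge D\left(1+\left\lfloor\frac{q-a}{6}\right\rfloor\right).$$

(iii) If $R\ge2\log_2d$, then
$$\frac{Rd}{192}\le K_*\le R(d-1)+1.$$

**Proof.** (i) If $K_*<2^t$, then $A_{0,t}=B$. By Lemma 3, the polynomial $P_{t,1}$ in the first $t$ variables indexed by $I$ is zero in $H^*(B)$. These variables $x_{k,l}$ have $l\le t$, and their exponents are at most $2^{t-1}\le d-t$. This contradicts (F1).

(ii) Put $m=1+\lfloor(q-a)/6\rfloor$ and suppose that $K_*<mD$. Then $B'$ is covered by the $2m-1$ open sets
$$A_{0,a},\dots,A_{m-1,a},\qquad U_D,U_{2D},\dots,U_{(m-1)D}.$$
Assign $P_{a,1}$ to each $A_{i,a}$, and $P_{a,\nu(i)+2}$ to $U_{iD}$. Denote the second indices of these polynomials by $c_1,\dots,c_{2m-1}$. Since $\sum_{i=1}^{m-1}\nu(i)\le m-1$, we have $\sum_fc_f\le4m-3$. Therefore
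$$a-2+\sum_f(c_f+1)\le a+6(m-1)\le q.$$

By Lemma 5 in the Appendix, the arguments of the polynomials can be chosen so that their product is nonzero in $H^*(B')$. By Lemmas 3 and 4, each factor vanishes on the intersection of its set with $B'$. This contradicts (F3).

(iii) For all $a\ge1$,
$$\lceil D/3\rceil-a+1\ge D/8.$$
For $a=1,2,3,4$ the left side equals $1,1,1,3$, and for $a\ge5$ the inequality follows from $a\le D/6$. Since $R\ge2a$ and $JD>R/2$, we get
$$q-a+1\ge\min(R/2,\ JD/8)\ge R/16.$$
In particular $q\ge a$. Now (ii) gives $K_*\ge D(q-a+1)/6\ge Rd/192$. The upper bound is Theorem 4(ii). □

**Remark.** By Lemma 1(ii), Theorem 5 is a coincidence theorem. For $R\ge2\log_2d$, every continuous function on $S$ has at least $Rd/192$ maximum points on some $G$-orbit.

The corresponding bound in [8] is the least number of invariant open sets covering $S$, each of which maps equivariantly to a discrete $G$-space without fixed points. This number is at most $d$. To see this, take the $d$ sets on which a given coordinate of $\mathbf v_{1,1}$ is nonzero, and map each to the sign of that coordinate.

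## 7 An example

We check that the exponential loss also appears in the reproducibility of the estimator from [12]. That estimator finds the first coordinate of an estimated eigenvector whose absolute value is within $\varepsilon_n$ of the largest one, and makes it positive. Here $\varepsilon_n\to0$ and $\sqrt n\,\varepsilon_n\to\infty$. Assume the conditions on the concentrations from Theorem 3 of [12].

Let $J=1$ and $h=\min(r,\lfloor d/2\rfloor)$. For large $n$ choose $\alpha_n,\beta_n>0$ with $\alpha_n^2+\beta_n^2=1$ and $\beta_n-\alpha_n=\varepsilon_n$. Let all the components have the same centered normal distribution, with eigenvalues $\lambda_l$ and eigenvectors
$$\mathbf v_l=\alpha_n\mathbf e_{2l-1}-\beta_n\mathbf e_{2l},\qquad\mathbf v_{h+l}=\beta_n\mathbf e_{2l-1}+\alpha_n\mathbf e_{2l},\qquad l\le h,$$
and $\mathbf v_l=\mathbf e_l$ for $l>2h$.

Let $\tilde{\mathbf v}_l$ be the version of the estimated eigenvector which is close to $\mathbf v_l$. With probability tending to one, for each $l\le h$ the estimator returns $\tilde{\mathbf v}_l$ if
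$$\sqrt n\,(\mathbf e_{2l-1}+\mathbf e_{2l})^T(\tilde{\mathbf v}_l-\mathbf v_l)\ge0,$$
and $-\tilde{\mathbf v}_l$ otherwise. The left side equals $\sqrt{2n}\,\mathbf v_{h+l}^T\tilde{\mathbf v}_l+o_P(1)$.

The matrix $\hat{\mathbf C}_1$ is equivariant under rotations. So the joint distribution of the variables $\sqrt n\,\mathbf v_{h+l}^T\tilde{\mathbf v}_l$ is the same as in the fixed model $N(0,\boldsymbol\Lambda)$. By Theorem 3 and formula (10) of [12], they converge to independent nondegenerate centered normal variables.

Thus $h$ of the reported signs are asymptotically independent fair coins, and $\limsup_n\theta_n\le2^{-h}$. For $d=40$ and $r=20$ this is less than $10^{-6}$. The rule of Theorem 4(ii), applied to the same matrix $\hat{\mathbf C}_1$, has $\liminf_n\theta_n\ge1/781$.

## 8 Discussion

The pointwise sign recovery in [12] has no uniform counterpart, whatever rule and estimator are used. For $R\ge2\log_2d$, the best uniform substitute is a confidence set with order $Rd$ sign patterns. These are worst-case statements. They do not contradict the limit theorems of [12], and they do not affect eigenvalues or spectral projectors.

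Two questions remain open.

1. For $\log_2d<R<2\log_2d$ we have not determined the order of $K_*$ in general. Theorem 5(i) with $t=a$ and Theorem 4 give $d/2<K_*<2d\log_2d$. The exact range in which $K_*=2^R$ is related to the hyperplane equipartition problem [9]. Indeed, for $r=1$, apply Lemma 1(ii) to the measure of an intersection of $R$ half-spaces. The equality $K_*=2^R$ then implies that every absolutely continuous distribution in $\mathbb R^{d-1}$ can be cut into $2^R$ equal parts by $R$ hyperplanes.

2. The constant $1/192$ is not optimized. We do not know whether $K_*(d,d,1)/d^2$ has a limit.

## A Appendix

We keep the notation $D=2^a$, $B'$ and $q$ of Section 6.

**Lemma 5.** Let $(c_f)$ be a finite nonempty sequence of positive integers with $a-2+\sum_f(c_f+1)\le q$. Then classes $x_\iota$, $\iota\in I$, distinct within each factor, can be substituted in the polynomials $P_{a,c_f}$ so that $\prod_fP_{a,c_f}\ne0$ in $H^*(B')$.

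**Proof.** List the variables $x_{k,l}$ with $l\le\min(r,\lceil D/3\rceil)$ in increasing order as $y_1,\dots,y_q$. Put
$$z_1=a,\qquad z_{f+1}=z_f+c_f+1.$$
In the $f$-th factor use the variables $y_i$ with $z_f-a<i<z_f+c_f$. There are $a-1+c_f$ of them. The smallest index used is 1, and the largest is $a-2+\sum_f(c_f+1)\le q$.

In the leading monomial of the $f$-th factor, the exponent of $y_i$ is
$$\frac D2\quad\text{for }z_f\le i<z_f+c_f,\qquad\qquad\frac D2\,2^{-(z_f-i)}\quad\text{for }z_f-a<i<z_f.$$
The leading monomial of the product is the product of these monomials. We bound the exponent of $y_i$ in it, using the fact that consecutive $z_f$ differ by at least 2.

If $z_f\le i<z_f+c_f$ for some $f$, then the earlier factors do not contain $y_i$, and $z_{f+1}-i\ge2$. So the exponent is at most
$$\frac D2\left(1+\frac14+\frac1{16}+\cdots\right)=\frac{2D}3.$$
Otherwise only factors with $z_f>i$ contribute, and the exponent is at most
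$$\frac D2\left(\frac12+\frac18+\cdots\right)=\frac D3.$$

So each variable $x_{k,l}$ which occurs has exponent at most $\lfloor2D/3\rfloor=D-\lceil D/3\rceil\le D-l$. By (F1) for $B'$, the product is nonzero. □
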